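# One inner step or log log κ: inexact splitting methods for complex systems with an indefinite matrix term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting methods of Axelsson, Pourbagher and Salkuyeh solve $(W_1-W_2+iT)x=b$, with $W_1,W_2,T$ symmetric positive definite, by means of two inner complex systems. We ask whether the errors made in these two systems cancel when each is given a fixed number $m$ of PRESB–Chebyshev steps. Let $W_2\le\kappa T$, and let the scaled splitting with parameter $\kappa$ precondition GMRES in real arithmetic. For $m=1$ the worst-case number of outer iterations is of order $\kappa$, as with exact solves. For every fixed $m\ge2$ it is at least of the order of a higher power of $\kappa$, and we determine the exponent asymptotically in $m$. The linear order returns only when $m$ grows at least like $\log\log\kappa$. For commuting matrices, equal numbers of inner steps always give the linear order, and fixed unequal numbers never do. The unscaled stationary iteration, in correction form, converges unconditionally with six or more inner steps.

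## 1 Introduction

Damped time-harmonic equations, such as $-\Delta u-\sigma_1u+i\sigma_2u=g$ with positive and possibly variable coefficients, give after discretization a system

$$Ax:=(W_1-W_2+iT)x=b,\tag{1}$$

where $W_1,W_2,T\in\mathbb R^{n\times n}$ are symmetric positive definite (spd).

A matrix $X\pm iY$ with $X,Y$ spd is much easier to handle. Its real form and its PRESB preconditioner [1, 2] are

$$\mathcal A=X\pm JY,\qquad \mathcal B=\mathcal A+2Y\Pi,\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},\quad \Pi=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

For the minus sign this is PRESB applied to the conjugate system. A solve with $\mathcal B$ costs two real solves with $X+Y$. The eigenvalues of $\mathcal B^{-1}\mathcal A$ lie in $[\frac12,1]$, so Chebyshev acceleration applies. With a fixed number of steps the result is a real-linear operator, which can be used inside a standard Krylov method [11].

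Axelsson, Pourbagher and Salkuyeh [2] reduce (1) to two such inner systems. Their Methods I and III have the preconditioners

$$M_{\rm I}=i(W_1+iT)T^{-1}(W_2-iT),\qquad M_{\rm III}=\tfrac{i}{2\alpha-1}(\alpha T+iW_2)T^{-1}(\alpha T-iW_1).$$

If $W_2\le\kappa T$, their bounds give $O(\kappa^2)$ iterations per digit for Method I, and $O(\kappa)$ for Method III with $\alpha\approx\kappa$. The analysis assumes exact inner solves. Experiments in [2], all with commuting matrices, indicate that the inner accuracy hardly matters.

The vectors that make (1) difficult satisfy $W_1x\approx W_2x$, and on them the two inner matrices act like complex conjugates. It is therefore natural to ask whether the two inner errors cancel. We show that this depends on the number $m$ of inner steps in a non-monotone way. Let $\mathcal T_m$ be the Chebyshev polynomial, and put

$$q=3-2\sqrt2,\qquad t_m=\mathcal T_m(3),\qquad \eta_m=\frac{8m^2}{t_m-(-1)^m}\sim16m^2q^m .$$

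For real GMRES preconditioned by Method III with $\alpha=\kappa$, the worst-case number of iterations per digit behaves as follows when $\kappa\to\infty$.

- For $m=1$ it is of order $\kappa$, as for exact solves.
- For $m\ge2$ it is at least of order $\kappa^{1+\eta_m/25}$, and for $m=2$ at least of order $\kappa^{1.13}$. For $m\ge3$ we prove upper and lower bounds with exponents $1+(q/\pi+O(1/m))\eta_m$.
- If $T^{-1}W_1$ and $T^{-1}W_2$ commute, it is of order $\kappa$ for every $m$. This is lost if just one of the inner systems is solved more accurately, or even exactly.

For Method I we prove that six inner steps always suffice.

Earlier analyses of inexact splittings [3] and of flexible GMRES [5] describe an inner solve by the size of its residual. They cannot distinguish between solvers of equal accuracy, or favour a less accurate one. The closest result is due to Chen, Epperly, Mahoney, Meyer and Urschel [4]. They show that for normal matrices with condition number $\kappa$ and an eigenvalue-free sector of angle $\vartheta$, the worst-case count is of order $\vartheta^{-2}\kappa^{\pi/\vartheta}$. The same relation between angle and exponent underlies our bounds. Here, however, the angle has to be found. Moreover, our matrices are not normal and we have no control of their eigenvectors.

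A congruence with $T^{-1/2}$ leaves all the methods unchanged, so we assume $T=I$. In the original variables, GMRES thus uses the $T^{-1}$ inner product. Real $n\times n$ matrices act blockwise and commute with $J$ and $\Pi$. In the analysis, real forms also act on $\mathbb C^{2n}$, with $\langle u,v\rangle=v^*u$ and the Euclidean norm. Unless stated otherwise, $c,C,\kappa_0$ are positive absolute constants whose values may change. We write $\gamma(\psi)=\pi/(\pi-2\psi)$.

Section 2 describes the inexact methods and proves the upper bounds. Section 3 gives the examples behind the lower bounds, and Section 4 concludes.

## 2 Matrix splitting methods with inner iterations

A polynomial acceleration of PRESB, started from zero, replaces $\mathcal A^{-1}$ by $f(\mathcal B^{-1}\mathcal A)\mathcal A^{-1}$. Here $f$ is a real polynomial with $f(0)=0$, which we assume positive on $[\frac12,1]$. For $m$ Chebyshev steps,

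$$f_m(\lambda)=1-\mathcal T_m(3-4\lambda)/t_m .$$

For $v\ge0$ define, using continuity at $v=0$ and $v=\infty$,

$$\lambda=\frac{1+v^2}{(1+v)^2},\qquad h(v)=\frac{2\lambda}{1-\lambda}\,\frac{f(1)-f(\lambda)}{f(\lambda)},\qquad \tilde h(v)=\frac{f(\lambda)}{f(1)}\,h(v).$$

In each inner system one of $X,Y$ is a multiple of $I$, so it is enough to consider scalars.

**Lemma 1.** *Let $\mathcal A=xI\pm yJ$ with $x,y>0$, and $v=y/x$. Then*

$$\frac{f(\mathcal B^{-1}\mathcal A)\mathcal A^{-1}}{f(1)}=\mathcal A^{-1}-y\tilde h(v)\,\mathcal A^{-1}\Pi\mathcal A^{-1}=\big(\mathcal A+yh(v)\Pi\big)^{-1}.\tag{2}$$

*For $f=f_m$, the function $h_m$ satisfies $(-1)^{m+1}h_m\ge0$, $|h_m(\infty)|=\eta_m$ and*

$$|\tilde h_m|\le\eta_m,\qquad |h_m|\le\frac{t_m+1}{t_m-1}\,\eta_m,\qquad \frac{v|h_m(v)|}{1+v^2}\le\frac2{t_m-1}.\tag{3}$$

*The functions $vh_m(v)$ are Lipschitz, uniformly in $m$. Finally, $h_m(1)=0$ for even $m$, and*

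$$h_1\equiv2,\qquad h_2(v)=-\frac{2(1-v)^2}{1+6v+v^2}.$$

*Proof.* The adjugates of $\mathcal A$ and $\mathcal B$ have the same second column, and $\det\mathcal A/\det\mathcal B=\lambda$. Hence $Z=I-\mathcal B^{-1}\mathcal A=2y\lambda\mathcal A^{-1}\Pi$. This matrix has rank one and trace $1-\lambda$, so

$$f(I-Z)=f(1)I-\frac{f(1)-f(\lambda)}{1-\lambda}Z .$$

This gives the first equality in (2). The second is the Sherman–Morrison formula.

Next, $f_m(1)-f_m(\lambda)=(\mathcal T_m(3-4\lambda)-(-1)^m)/t_m$. The signs, special values and bounds follow from $|\mathcal T_m|\le1$ and $|\mathcal T_m'|\le|\mathcal T_m'(-1)|=m^2$ on $[-1,1]$. Markov's inequality gives $dh_m/d\lambda=O(m^4/t_m)$. Since $v\,d\lambda/dv$ is bounded, the Lipschitz property follows. ∎

Up to a scalar, an inexact solve is thus an exact solve with a modified $(2,2)$ block. We denote exact solves by $m=\infty$, with $h_\infty=0$ and $\eta_\infty=0$.

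### Method I

Let $S_1$ and $S_2$ approximate the inverses of $W_1+J$ and $W_2-J$ by $m_1$ and $m_2$ Chebyshev steps. In real correction form, Method I becomes

$$x^{(k+1)}=x^{(k)}-S_2S_1J\big(b-(W_1-W_2+J)x^{(k)}\big).\tag{4}$$

**Theorem 1.** *If $m_1,m_2\ge6$, then (4) converges for all spd $W_1,W_2$ and every initial guess. The vectors $u_k=(W_2-J)(x^{(k)}-x)$ satisfy*

$$\|u_{k+1}\|^2\le\Big(1-\frac1{2(1+\|W_2\|^2)}\Big)\|u_k\|^2 .$$

*Proof.* Put $X_1=(W_1+J)^{-1}$, $X_2=(W_2-J)^{-1}$, $u=u_k$ and $a_j=\|X_ju\|$. An exact step maps $u$ to $u-Zu$, where

$$I-Z=(W_1X_1)(W_2X_2)=(I-JX_1)(I+JX_2).$$

We have $\|W_jX_jy\|^2=\|y\|^2-\|X_jy\|^2$ for all $y$. Therefore $\|Zu\|\le a_1+a_2$, and

$$\Delta:=\|u\|^2-\|u-Zu\|^2=a_2^2+\|X_1(I+JX_2)u\|^2 .$$

Since $a_1\le\|X_1(I+JX_2)u\|+a_2$, it follows that $(a_1+a_2)^2\le5\Delta$.

By (2), an inexact step maps $u$ to $u-\omega PZu$, where

$$\omega=f_{m_1}(1)f_{m_2}(1),\qquad P=(I-F_2)(I-F_1),\qquad F_1=\Phi_1X_1\Pi,\quad F_2=\Phi_2\Pi X_2 .$$

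Here $\Phi_j$ is a real function of $W_j$ with $\|\Phi_j\|\le\eta_6<\eta:=0.015$, and $|\omega-1|<0.0002$. Because $X_j^TX_j=X_jX_j^T=(I+W_j^2)^{-1}$ commutes with $\Phi_j\Pi$, we have $\|F_j^Tu\|\le\eta a_j$. Also $\|F_j\|\le\eta$. Hence $\|(P^T-I)u\|\le\eta(1+\eta)(a_1+a_2)$, and

$$\|u\|^2-\|u-\omega PZu\|^2\ge\omega\Big[\Delta-\big(2\eta(1+\eta)+\omega(1+\eta)^4-1\big)(a_1+a_2)^2\Big].$$

The coefficient of $(a_1+a_2)^2$ is below $0.093$, so the right-hand side is at least $\Delta/2$. Finally, $\Delta\ge a_2^2\ge\|u\|^2/(1+\|W_2\|^2)$. ∎

### Method III

Assume $\|W_2\|\le\kappa$, where $\kappa\ge1$, and take $\alpha=\kappa$. Put

$$\delta=1/\kappa,\qquad V_j=W_j/\kappa,\qquad D=V_1-V_2,\qquad \mathcal A_1=I-JV_1,\qquad\mathcal A_2=I+JV_2 .$$

Thus $0<V_2\le I$, while $V_1$ may be arbitrarily large. The real form of $-iA/\kappa$ is $\mathcal S=\delta I-JD$. By Lemma 1, the right-preconditioned matrix is a positive multiple of

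$$\mathcal K=\mathcal S(H_2H_1)^{-1},\qquad H_j=\mathcal A_j+V_jh_{m_j}(V_j)\Pi .\tag{5}$$

Let $N_m(\kappa,\varepsilon)$ be the least $k$ such that, with $m_1=m_2=m$, $k$ steps of GMRES on $\mathcal K$ reduce every real initial residual by the factor $\varepsilon$, for all $n$ and all such $W_1,W_2$. Define $N^{\rm com}_{m_1,m_2}(\kappa,\varepsilon)$ in the same way for commuting $W_1,W_2$, allowing $m_1\ne m_2$. Throughout, $0<\varepsilon\le\frac12$.

In the rest of this section $m_1=m_2=m$ and $h=h_m$. With

$$E(v)=\frac{vh(v)}{1+v^2}\,\Pi(I+vJ),\qquad E_j=E(V_j),$$

we have $H_1=(I+E_1)\mathcal A_1$ and $H_2^T=(I+E_2)\mathcal A_2^T$. By Lemma 1,

$$\|E_j\|\le2\eta_m,\qquad\|(I+E_j)^{-1}-I\|\le\eta_m,\qquad\|E_2\|\le\frac{2\sqrt2}{t_m-1}.\tag{6}$$

Consequently $H_2^{\pm1}$ are bounded, and

$$\|H_2H_1x\|\asymp\|H_1x\|\asymp\|\mathcal A_1x\|\asymp\|x\|+\|Dx\|\tag{7}$$

with absolute constants. Since $\|\mathcal Sx\|^2=\delta^2\|x\|^2+\|Dx\|^2$, we get $\|\mathcal K\|\le C$. We also get $\|\mathcal K-\mathcal K_0\|\le C\delta$, where $\mathcal K_0=-JD(H_2H_1)^{-1}$.

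The next lemma bounds the exponent by the phase of $H_2H_1$ on the vectors with $Dx\approx0$. Its residual polynomials come from a generating function, as in the Euler methods of [8].

**Lemma 2.** *Let $0\le\psi\le\pi/3$, and assume the following.*

*(A) For every $x\in\mathbb C^{2n}$ one can write $\langle H_2H_1x,x\rangle=\mu+\nu$ with*

$$|\arg\mu|\le\psi,\qquad|\mu|\ge c\|\mathcal A_1x\|^2,\qquad|\nu|\le C\|Dx\|\,\|\mathcal A_1x\| .$$

*(B) For every $s_1>0$, $\|(I+s\mathcal K_0)^{-1}\|\le C(s_1)$ on $0\le s\le s_1$.*

*Then for $\kappa\ge\kappa_0$, GMRES needs at most $C\kappa^{\gamma(\psi)}\ln(1/\varepsilon)$ steps. The constants depend only on those in (A) and (B).*

*Proof.* Let $\gamma=\gamma(\psi)\le3$ and $\mathcal C=\{s:|\arg s|\le\pi/2-\psi\}$. We first show that, for a large constant $s_0$,

$$\|(I+s\mathcal K)^{-1}\|\le C\kappa/|s|,\qquad s\in s_0+\mathcal C.\tag{8}$$

Let $u=H_2H_1x$ be a unit vector and $r=(I+s\mathcal K)u=u+s\mathcal Sx$. We may assume $\|r\|\le|s|/s_0$. Then

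$$\|Dx\|\le\|\mathcal Sx\|\le(1+\|r\|)/|s|\le2/s_0,$$

so $\|x\|\ge c$ by (7). Taking the real part of $\langle r,x\rangle/s$ gives

$$\operatorname{Re}(\mu/s)+\delta\|x\|^2\le C\|r\|/|s|+C/|s|^2 .$$

Now $\operatorname{Re}(\mu\bar s)\ge s_0\operatorname{Re}\mu\ge cs_0$. For large $s_0$ the first term therefore absorbs the last, and $\|r\|\ge c\delta|s|$. This proves (8).

By (B) and a Neumann series, there is a constant $\rho\in(0,\frac12)$ such that, for $\kappa\ge\kappa_0$, $(I+s\mathcal K)^{-1}$ is bounded within distance $5\rho$ of $[0,s_0+1]$. For $|\zeta|<1$ define

$$\xi=(1-\zeta)^{-1/\gamma},\qquad \sigma(\zeta)=\beta(\xi-1)+\rho\log\xi,\qquad\beta=\rho e^{-(s_0+1)/\rho}.$$

Then $\xi\in\mathcal C$ and $|\xi|\ge\frac12$. There are two cases.

- If $\beta|\xi|\le\rho$, then $\sigma$ is within $5\rho$ of $[0,s_0+1]$, and $|1-\zeta|\ge c$.
- If $\beta|\xi|>\rho$, then $\sigma-s_0-\beta\xi$ has real part at least $\rho$ and imaginary part $\rho\arg\xi$. Its argument lies between $0$ and $\arg\xi$. Hence $\sigma\in s_0+\mathcal C$ and $|\sigma|\ge\beta|\xi|$.

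It follows that $F(\zeta)=(I+\sigma(\zeta)\mathcal K)^{-1}$ is analytic in the unit disc, with

$$\|F(\zeta)\|\le C\kappa|1-\zeta|^{1/\gamma}.$$

Since $\sigma(0)=0$, we have $F(\zeta)=I+\sum_{j\ge1}p_j(\mathcal K)\zeta^j$, where $p_j$ is a real polynomial with $\deg p_j\le j$ and $p_j(0)=0$.

Let $\mathcal J_k$ be a Jackson kernel: an even nonnegative trigonometric polynomial of degree at most $k$, with $\int_{-\pi}^\pi\mathcal J_k=1$ and $\int_{-\pi}^\pi|\phi|\mathcal J_k(\phi)\,d\phi\le C/k$. Then

$$\lim_{t\uparrow1}\int_{-\pi}^\pi F(te^{i\phi})\mathcal J_k(\phi)\,d\phi=p(\mathcal K)$$

for a real polynomial $p$ with $\deg p\le k$ and $p(0)=1$. Jensen's inequality gives $\|p(\mathcal K)\|\le C\kappa k^{-1/\gamma}$. This is at most $\frac12$ for some $k\le C\kappa^\gamma$, and powers of $p$ give the result. ∎

**Theorem 2.** *For $\kappa\ge\kappa_0$:*

1. *$N_m\le C\kappa\ln(1/\varepsilon)$ for $m=1$ and $m=\infty$.*
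2. *$N_m\le C\kappa^{1+(q/\pi+C/m)\eta_m}\ln(1/\varepsilon)$ for $m\ge3$.*
3. *$N^{\rm com}_{m,m}\le C\kappa\ln(1/\varepsilon)$ for every $m$.*

*Proof.* We verify (A) and (B) in each case.

*One step.* Here $H_1=I+V_1L$ and $H_2^T=I+V_2L$, with $L=2\Pi-J$. Therefore

$$\langle H_2H_1x,x\rangle=\|H_1x\|^2-\langle H_1x,LDx\rangle,\tag{9}$$

which is (A) with $\psi=0$. For (B), put $L_s=L-sJ$, $U_j=I+V_jL_s$ and

$$B=L_s^TL_s-L^TL=s^2I+2s\begin{pmatrix}I&-I\\-I&I\end{pmatrix}\ge0 .$$

Multiplying out gives

$$H_2H_1-sJD=U_2^TU_1-V_2BV_1,\qquad U_j^TU_j=(I+V_jL)^T(I+V_jL)+V_j^2B .$$

Let $Q_j=B^{1/2}V_jU_j^{-1}$. The second identity yields $\|Q_1\|\le1$, $\|H_1U_1^{-1}\|\le1$ and $\|U_2^{-1}\|\le C$. Since $\|U_2\|\le C(s_1)$, it also yields $\|Q_2\|\le1-c(s_1)$. By the first identity,

$$(I+s\mathcal K_0)^{-1}=H_2H_1U_1^{-1}(I-Q_2^TQ_1)^{-1}U_2^{-T},$$

which is therefore bounded.

*Three or more steps, including $m=\infty$.* Put $w=\mathcal A_1x$, so that $\mathcal A_2^Tx=w+JDx$. Then

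$$\langle H_2H_1x,x\rangle=\mu_0+O(\|Dx\|\|w\|),\qquad\mu_0=\langle(I+E_1)w,(I+E_2)w\rangle .$$

We use the triangle inequality for angles, as in [7], regarding $\mathbb C^{2n}$ as a real Euclidean space. By (6), the angle between the two vectors in $\mu_0$ is at most

$$\psi=\arcsin\eta_m+\arcsin\frac{2\sqrt2}{t_m-1}.$$

This is below $\pi/3$, because $\eta_m\le0.72$ and $t_m\ge99$. Thus $|\arg\mu_0|\le\psi$ and $\operatorname{Re}\mu_0\ge c\|w\|^2$, which gives (A).

For (B), put $P=(I+E_2)^T(I+E_1)$ and $Z=-\mathcal A_2^{-1}JD\mathcal A_1^{-1}$. Then

$$I+s\mathcal K_0=\mathcal A_2(P+sZ)P^{-1}\mathcal A_2^{-1}.$$

The matrix $I-2Z=(\mathcal A_2^{-1}\mathcal A_2^T)(\mathcal A_1^T\mathcal A_1^{-1})$ is orthogonal. Hence $\operatorname{Re}\langle(P+sZ)w,w\rangle\ge\operatorname{Re}\mu_0\ge c\|w\|^2$ for all $s\ge0$, and (B) follows. This completes part 1. It also proves part 2 for $m$ below any fixed bound, after enlarging $C$.

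*The sharp angle for large $m$.* The skew part of $E(v)$ is $v^2h(v)J/(2+2v^2)$, and $\|E_2\|\le C\eta_m/m^2$. Hence

$$|\operatorname{Im}\mu_0|\le\tfrac12\langle V_1^2|h(V_1)|x,x\rangle+C\eta_mm^{-2}\|w\|^2 .$$

Let $\theta=\sqrt2-1$. The third bound in (3) for $v\le m$, and the second for $v\ge m$, give

$$v^2|h(v)|\le\eta_m\big[(v-\theta)^2+C(1+v^2)/m\big].$$

On $[0,1]$ we have $(v-\theta)^2\le q(1+v^2)$, since the difference is convex and vanishes at both endpoints. Therefore

$$\|(V_1-\theta I)x\|\le\|(V_2-\theta I)x\|+\|Dx\|\le\sqrt q\,\|\mathcal A_2^Tx\|+\|Dx\|\le\sqrt q\,\|w\|+2\|Dx\| .$$

Together with (7), these estimates give

$$|\operatorname{Im}\mu_0|\le(q/2+C/m)\eta_m\|w\|^2+C\|Dx\|\|w\|.$$

Also $\operatorname{Re}\mu_0\ge(1-C\eta_m)\|w\|^2$. Moving the excess imaginary part into $\nu$, we obtain (A) with $\psi=(q/2+C/m)\eta_m$. This proves part 2.

*Commuting matrices.* Simultaneous diagonalization and the Lipschitz property in Lemma 1 give $\|(H_2^T-H_1)x\|\le C\|Dx\|$. As in (9), condition (A) holds with $\psi=0$.

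Only (B) for $m=2$ remains. Consider the $2\times2$ block belonging to eigenvalues $v_1,v_2$ of $V_1,V_2$, and put $d=v_1-v_2$. Then

$$\det(H_2H_1-sdJ)=\det(H_2H_1)+s^2d^2+sd\big[2d-v_1v_2(h_2(v_1)-h_2(v_2))\big].$$

By Cauchy's mean value theorem, the bracket equals $d(2-v^2h_2'(v))$ for some $v>0$, and

$$v^2h_2'(v)=\frac{16v^2(1-v^2)}{(1+6v+v^2)^2}\le\frac49 .$$

Since $\det(H_2H_1)>0$, each block of $I+s\mathcal K_0$ has determinant at least one. Its inverse therefore has norm at most $1+Cs$. ∎

Identity (9) needs no commutativity, because one PRESB step modifies the inner matrix by a term linear in $V_j$. The next section shows that no longer polynomial iteration has the same effect.

## 3 Worst-case examples

Fix $\kappa$ and the inner iterations, and consider either all admissible pairs $W_1,W_2$ or all commuting ones. Let $\Sigma$ be the closure of the set of eigenvalues of the resulting matrices $\mathcal K$. The following lemma turns a family of small problems into a lower bound.

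**Lemma 3.** *Let $C_0\ge1$, and let $R(d)$, $|d|\le1/C_0$, be invertible real matrices, with norm and Lipschitz constant at most $C_0$. Suppose that the eigenvalues of*

$$\operatorname{diag}(\delta I-dJ,\ I)\,R(d)^{-1}\tag{10}$$

*lie in $\Sigma$. Here the first block is $2\times2$ and the second may be absent. Write the leading block of $R(0)$ as $G=G_0+\tau J$ with $G_0$ symmetric, and assume $G_0\ge I/C_0$. Put*

$$\psi=\arcsin\big(|\tau|/\sqrt{\det G}\big).$$

*Then for $\kappa\ge\kappa_0$ the worst-case count is at least $c\kappa^{\gamma(\psi)}\ln(1/\varepsilon)$. The constants depend only on $C_0$.*

*Proof.* By a Schur complement, a number $z$ with $|z|\le1/(2C_0)$ is an eigenvalue of (10) exactly when

$$Z(z,d)=\delta I-dJ-zR_{11}-z^2R_{12}(I-zR_{22})^{-1}R_{21}$$

is singular. In that case $z\ne0$ and $|d|\le2C_0|z|$. Moreover,

$$Z(z,d)=\delta I-dJ-zG+O(|z|^2+|zd|).$$

*A positive eigenvalue.* Consider the real rectangle $0\le z\le2C_0\delta$, $|d|\le3C_0^2\delta$. On it,

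$$\operatorname{tr}Z=2\delta-z\operatorname{tr}G_0+O(\delta^2),\qquad Z_{21}-Z_{12}=-2d-2z\tau+O(\delta^2).$$

By the Poincaré–Miranda theorem, both vanish at some point $(z_1,d_1)$. There $Z$ is symmetric with zero trace, so $\det Z\le0$. Since $\det Z(0,d_1)>0$, there is an eigenvalue $z_0\in(0,2C_0\delta]$ for $d=d_1$.

*A curve of eigenvalues.* Move $d$ from $d_1$ in the direction of the sign of $\tau$ (either direction if $\tau=0$), and follow a continuous eigenvalue $z(d)$ from $z_0$. Since $|d|\le2C_0|z|$, it reaches a small fixed circle $|z|=r_0$, where we stop.

Along the path, $d/z$ is an eigenvalue of $JG+O(\delta/|z|+|z|)$. The eigenvalues $-\tau\pm i\sqrt{\det G_0}$ of $JG$ are uniformly separated, so the Bauer–Fike theorem gives

$$d/z=-\tau\pm i\sqrt{\det G_0}+O(\delta/|z|+|z|).$$

When $|z|/\delta$ is large, this forces $|d|>3C_0^2\delta$, so $d$ has the chosen sign. Hence along the whole path

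$$|\arg z|\ge\pi/2+\psi-C_1(\delta/|z|+|z|).\tag{11}$$

We take $r_0$ and then $\delta$ so small that $C_1r_0\le\frac12$ and $C_1\delta/r_0\le\frac14$. Let $\Gamma\subset\Sigma$ be the union of the path and its conjugate. Let $\Omega$ be the component of $\{|z|<r_0\}\setminus\Gamma$ containing $0$.

Every nonzero point of $\Omega$ satisfies (11). Indeed, the points violating (11) form a connected set that avoids $\Gamma$ and reaches the point $r_0$. If this set met $\Omega$, some path from $0$ to $r_0$ would avoid $\Gamma$. Reflect that path and the eigenvalue path into the upper half-disc. They would be disjoint with interlacing endpoints on its boundary, which is impossible. Thus $\Omega$ meets the circle $|z|=r$ in angular measure at most

$$\Theta(r)=\pi-2\psi+2C_1(\delta/r+r).$$

Let $\omega$ be the harmonic measure at $0$ of $\partial\Omega\cap\{|z|=r_0\}$. The Carleman–Tsuji inequality [10, Theorem III.67] states that, if such a bound $\Theta(r)<2\pi$ holds on $[r_1,r_0/2]$, then

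$$\omega\le C\exp\Big(-\pi\int_{r_1}^{r_0/2}\frac{dr}{r\,\Theta(r)}\Big).$$

Take $r_1=2C_1\delta$. Since $\pi/\Theta(r)\ge\gamma(\psi)-C(\delta/r+r)$, we get $\omega\le C\delta^{\gamma(\psi)}$.

*The GMRES bound.* Suppose that $k$ steps always suffice. The class of problems is closed under direct sums. Take eigenpairs $(z_j,u_j)$ of finitely many matrices $\mathcal K_j$ in the class, with $\sum\|u_j\|^2=1$. For $\mathcal K=\bigoplus(\mathcal K_j\oplus\mathcal K_j)$ and $r=\bigoplus(\operatorname{Re}u_j,\operatorname{Im}u_j)$, every real polynomial $p$ satisfies

$$\|p(\mathcal K)r\|^2=\sum\|u_j\|^2|p(z_j)|^2 .$$

The weights are arbitrary. The minimax theorem and compactness therefore give a single $p$ with $\deg p\le k$, $p(0)=1$ and $|p|\le\varepsilon$ on $\Sigma$.

The continuum $\Gamma$ has diameter at least $r_0/2$, hence capacity at least $r_0/8$. Bernstein's lemma gives $|p|\le\varepsilon(2r_0/\operatorname{cap}\Gamma)^k\le16^k\varepsilon$ on $|z|\le r_0$; see [9, Chapter 5] for both facts. The two-constants theorem in $\Omega$ now yields $\ln(1/\varepsilon)\le k\omega\ln16$. ∎

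**Example 1.** Take $n=1$, $V_2=v\in(0,1]$ and $V_1=v+d$. Then $\mathcal K$ has the form (10) with $R(d)=H_2H_1$, and

$$\tau=\tfrac12v^2\big(h_{m_1}(v)-h_{m_2}(v)\big).\tag{12}$$

If $m_1=m_2$, then $G=H_1^TH_1$. In all cases $G\to I$ as $v\to0$.

**Example 2.** Use the same polynomial $f$ for both inner systems. For $0<\theta<1$, $\chi=\sqrt{\theta(1-\theta)}$, $|d|\le\theta/2$ and large $\Lambda$, take

$$V_2=\begin{pmatrix}\theta&\chi\\ \chi&1-\theta\end{pmatrix},\qquad V_1=V_2+\begin{pmatrix}d&0\\0&\Lambda\end{pmatrix}.$$

The projection $V_2$ is a limit of admissible matrices, which suffices because $\Sigma$ is closed. With $a=h(1)$ we have $H_2=I+V_2(J+a\Pi)$.

Group the real and imaginary parts of each coordinate, so that $\mathcal S=\operatorname{diag}(\delta I-dJ,\ \delta I-\Lambda J)$. As $\Lambda\to\infty$, $E(V_1)$ tends to $\operatorname{diag}(E(\theta+d),\ h(\infty)\Pi J)$. Using $H_1=(I+E(V_1))\mathcal A_1$, we find that $\mathcal K$ tends to (10) with

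$$R(d)=H_2\begin{pmatrix}I+(\theta+d)\big(h(\theta+d)\Pi-J\big)&0\\ \chi\big(h(\infty)\Pi-J\big)&I+h(\infty)\Pi J\end{pmatrix}.$$

Put $\ell=\theta h(\theta)+(1-\theta)h(\infty)$. Multiplying out gives

$$G=\begin{pmatrix}1+\theta&-\theta\ell\\-\theta a&1+\theta+\theta\big(a+h(\theta)+a\ell\big)\end{pmatrix},\qquad\tau=\tfrac12\theta(\ell-a).\tag{13}$$

**Theorem 3.** *For $\kappa\ge\kappa_0$:*

1. *$N_m\ge N^{\rm com}_{m,m}\ge c\kappa\ln(1/\varepsilon)$ for every $m$.*
2. *For $2\le m<\infty$, $N_m\ge c\kappa^{\gamma_m}\ln(1/\varepsilon)$, where*
$$\gamma_m\ge1+\eta_m/25,\qquad\gamma_m=1+\big(q/\pi+O(m^{-2})\big)\eta_m .$$
3. *If $m_1\ne m_2$, one of them possibly infinite, then $N^{\rm com}_{m_1,m_2}\ge c\kappa^\gamma\ln(1/\varepsilon)$ for some $\gamma>1$.*
4. *Replace $f_m$ in both inner systems by any real polynomial $f$ of degree at least two, with $f(0)=0$ and $f>0$ on $[\frac12,1]$. Then the worst-case count is at least $c\kappa^\gamma\ln(1/\varepsilon)$ for some $\gamma>1$.*

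*In parts 3 and 4, the numbers $c,\gamma,\kappa_0$ depend on the inner iterations.*

*Proof.* We apply Lemma 3. For part 1, use Example 1 with $v=1$. Lemma 1 and (7) make $C_0$ independent of $m$.

For part 2, use Example 2 with $\theta=\sqrt2-1$, and put $\gamma_m=\gamma(\psi)$. For $m\ge2$, Lemma 1 gives

$$0\le a<0.05,\qquad a\le0.06\,\eta_m,\qquad a\ell\ge0,\qquad|h(\theta)|<0.36,\qquad(1-\theta)\eta_m\le|\ell|\le2 .$$

Hence $G_0\ge0.8I$, and $C_0$ is again independent of $m$. Also $\det G<2.4$ and $|\tau|\ge\theta\eta_m/4$, so $\gamma_m-1\ge2\psi/\pi\ge\eta_m/25$. For large $m$, both $a$ and $h(\theta)$ are $O(\eta_m/m^2)$. Therefore

$$\psi=\Big(\frac{\theta(1-\theta)}{2(1+\theta)}+O(m^{-2})\Big)\eta_m=\big(q/2+O(m^{-2})\big)\eta_m .$$

For part 3, the rational functions $h_{m_1}$ and $h_{m_2}$ differ at infinity. By (12), a sufficiently small $v>0$ gives $\tau\ne0$ and $G_0>0$.

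For part 4, note that $\tau$ in (13) is a rational function of $\theta$. Suppose it vanishes identically, so that $\ell\equiv a$. Letting $\theta\to0$ gives $h(\infty)=a$, and then $h\equiv a$. By the definition of $h$,

$$f(\lambda)\big(2\lambda+a(1-\lambda)\big)=2f(1)\lambda,$$

which contradicts $\deg f\ge2$. So a sufficiently small $\theta>0$ gives $\tau\ne0$ and $G_0>0$. ∎

Table 1 lists the first exponents, evaluated from (13).

*Table 1. The inner accuracy $\eta_m$, and lower bounds for the exponent of $\kappa$, rounded down. The exponents for $m=1$ and $m=\infty$ are exact.*

| $m$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $\eta_m$ | 2 | 2 | 0.72 | 0.222 | 0.059 | 0 |
| exponent | 1 | 1.137 | 1.036 | 1.012 | 1.003 | 1 |

**Corollary.** *Fix $\varepsilon$, and let the finite number $m=m(\kappa)$ depend on $\kappa\to\infty$. Then $N_m=O(\kappa)$ if and only if, for all large $\kappa$,*

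$$m=1\qquad\text{or}\qquad m\ge\frac{\ln\ln\kappa+2\ln\ln\ln\kappa}{\ln(3+2\sqrt2)}-O(1).$$

*The number $4mN_m$ of real spd solves is of order $\kappa$ for $m=1$, and is at least $c\kappa\ln\ln\kappa$ for all $m\ge2$.*

*Proof.* By Theorems 2 and 3, $N_m=O(\kappa)$ exactly when $\eta_m\ln\kappa$ is bounded over those $\kappa$ with $m\ge2$. Note that this condition excludes $m=2$ for large $\kappa$. Since $\eta_m\asymp m^2q^m$, it is equivalent to the stated one.

For the last claim, let $m\ge2$. If $\eta_m\le(\ln\kappa)^{-1/2}$, then $m\ge c\ln\ln\kappa$. Otherwise $\kappa^{\eta_m/25}\ge\exp(\sqrt{\ln\kappa}/25)\ge c\ln\ln\kappa$. ∎

## 4 Conclusion

The insensitivity to the inner accuracy observed in [2] holds uniformly for Method I in the form (4), from six inner steps on. For Method III with real GMRES, a fixed number of inner steps keeps the worst-case order $\kappa$ only through a cancellation between the two inner errors. The cancellation occurs for commuting matrices with equal numbers of steps. For general matrices, a single PRESB step is the only common polynomial inner iteration that provides it. Additional Chebyshev steps make the worst-case order worse until their number reaches the order $\log\log\kappa$.

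These are asymptotic worst-case results, and the constants have not been optimized. For $m\ge4$ the loss exhibited by our examples is small, which is consistent with the experiments in [2]. The loss is due to the position of the spectrum: by (7), the condition number of $\mathcal K$ is $O(\kappa)$ for every $m$, so methods based on the normal equations avoid it. For $m=2$ and non-commuting matrices we have proved only a lower bound. Flexible GMRES with varying numbers of inner steps is not covered.
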